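# Spectral filters computed by Newton–Schulz schedules

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine which continuous non-decreasing functions of the singular values can be approximated by Newton–Schulz iterations with step-dependent coefficients. Quintic steps reach all those that vanish at zero, and they reach the fractional powers used in Muon-type optimisers in $O(\log^2(1/\varepsilon))$ steps. Cubic steps reach a smaller class, characterised by univalence, which excludes these powers.

## Lead paragraph

**The Muon optimiser (Jordan et al., 2024) flattens the singular values of a gradient by applying a sequence of odd polynomials, whose coefficients are often chosen afresh at each step (Amsel et al., 2025). Other functions of the singular values are also used in training, including clipping (Newhouse et al., 2025) and fractional powers (Dong and Sawin, 2026; Shumaylov et al., 2026). Dong and Sawin proved that the iterates of a single polynomial cannot converge to a fractional power, and concluded that an iteration must retain the initial matrix. Their proof leaves step-dependent coefficients open. We settle this case. The initial matrix is not needed: iterating one quintic and then one cubic gives any positive power to any accuracy, and general quintic schedules give every continuous non-decreasing filter. Cubic steps alone have a positive error floor on fractional powers, however many are used. We identify exactly which non-decreasing filters they can approximate, and Section 5 applies this test to several common ones.**

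## 1. Statement of main results

A **step** is an odd real polynomial. It is **cubic** if its degree is at most three, and **quintic** if its degree is at most five. If $X=U\Sigma V^\top$ is a singular value decomposition and $q(x)=\alpha x+\beta x^3+\gamma x^5$, then
$$\alpha X+\beta (XX^\top)X+\gamma (XX^\top)^2X=U\,q(\Sigma)\,V^\top .$$
A **schedule** of length $T$ is a sequence of steps $q_1,\dots,q_T$, which we identify with $f=q_T\circ\dots\circ q_1$. It is cubic or quintic if all its steps are. Each step sees only the current matrix.

The operator norm error in approximating $U\varphi(\Sigma)V^\top$ is the maximum of $|f-\varphi|$ over the singular values, so the problem is scalar. A **filter** is a continuous non-decreasing function $\varphi$ on $[0,1]$ with $\varphi(0)=0$ and $\varphi(1)=1$.

For $0<p<1$, the filter $x^p$ gives steepest descent in the Schatten norm of index $1+1/p$. It is not the limit of the iterates of any fixed polynomial (Dong and Sawin, 2026, Theorem 2.1 and Lemma 2.2). Section 2 shows that one change of polynomial is enough to approximate it. We write $P^k$ for the $k$th iterate of $P$.

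**Theorem 1.** *Let $p>0$ and $0<\varepsilon,\ell\le 1/2$. There are a quintic step $P$, a cubic step $Q$, numbers $c_0,c_1>0$ and integers $k,m\ge0$ with*
$$k+m\le C_p\log\frac1\varepsilon\,\log\frac1{\varepsilon\ell}$$
*such that $f(x)=c_1Q^m(P^k(c_0x))$ is increasing on $[0,1]$ and $|f(x)/x^p-1|\le\varepsilon$ on $[\ell,1]$.*

*In particular, $O(\log^2(1/\varepsilon))$ quintic steps approximate $x^p$ within $\varepsilon$ on all of $[0,1]$. For $p<1$, this requires $\Omega(\log(1/\varepsilon))$ steps.*

Section 3 treats general targets.

**Theorem 2.**

1. *For every filter $\varphi$ there is an infinite sequence of quintic steps such that $q_t\circ\dots\circ q_1\to\varphi$ uniformly on $[0,1]$.*
2. *Let $0<\ell<1$, and let $\varphi$ be real analytic on $[\ell,1]$ with no critical points. Then quintic schedules of length $O(\log^3(1/\varepsilon))$ approximate $\varphi$ within $\varepsilon$ on $[\ell,1]$. The constant depends on $\varphi$ and $\ell$.*

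The degree cannot be lowered in either theorem.

**Theorem 3.** *If $0<|p|<1$ and $0<\ell<1$, then $x^p$ is not a uniform limit of cubic schedules on $[\ell,1]$. Moreover, every cubic schedule $f$, of any length and with any coefficients, satisfies $\max_{[0,1]}|f(x)-\sqrt x|>1/25$.*

Two more definitions let us say what cubic steps can do. The **squared form** of $\varphi$ is $\Phi(y)=\varphi(\sqrt y)^2$, which describes its action on the Gram matrix. For an open interval $J$, put $\mathbb C_J=(\mathbb C\setminus\mathbb R)\cup J$.

**Theorem 4.** *A filter with squared form $\Phi$ is a uniform limit of cubic schedules if and only if there is an injective holomorphic function $\Psi$ on $\mathbb C_{(0,1)}$ which maps $(0,1)$ into itself and satisfies $\Phi(\Psi(w))=w$ for $0<w<1$.*

Theorems 3 and 4 are proved in Section 4.

Throughout, "Euler's method" refers to the following standard fact. Let $u$ be smooth, and let $E_t(x)=x+tu(x)+o(t)$ uniformly near a compact family of trajectories of $\dot x=u(x)$. Then, as $t\downarrow0$, the iterates of $E_t$ follow these trajectories uniformly on bounded time intervals. The same holds for complex $x$ when $u$ is holomorphic.

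## 2. Powers from two polynomials

An orbit passing from a repelling fixed point to an attracting one turns its distance from the first into a negative power of that distance, up to a log-periodic factor. We show that this factor is almost constant for maps near the identity. A passage from $0$ to $1$ and back then produces a positive power.

The near-constancy of such factors is familiar from branching processes (Biggins and Bingham, 1991). We bound them using periodicity in a complex strip, as is done for the splitting of separatrices (Fontich and Simó, 1990).

For $\rho>0$ define
$$v_\rho(x)=x(1-x^2)\bigl(1-(1-\rho)x^2\bigr).$$
This is positive on $(0,1)$, with $v_\rho'(0)=1$ and $v_\rho'(1)=-2\rho$. In this section, constants are uniform when $\rho$, $\theta$ and $p$ range over compact subsets of $(0,\infty)$.

**Lemma 5.** *For small real $h\neq0$, let $R$ be a real polynomial fixing $0$ and $1$, with $R(x)=x+hv_\rho(x)+O(h^2)$ on the complex disc $|x|\le3$. Put*
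$$\lambda=R'(0),\qquad \mu=R'(1),\qquad \theta=-\frac{\log\mu}{\log\lambda}=2\rho+O(h).$$
*Then $R$ is increasing on $[0,1]$. There are functions $A,B:(0,1)\to\mathbb R$, and constants $r,c>0$ independent of $h$, such that:*

1. *$A\circ R=A+\log\lambda$ and $B\circ R=B+\log\mu$.*
2. *$A(x)=\log x+O(x)$ whenever $x\le r$ or $A(x)\le\log r$. The same holds for $B(x)$, with $1-x$ in place of $x$.*
3. *$\theta A+B=\omega+O(e^{-c/|h|})$ on $(0,1)$, for a number $\omega=O(1)$.*

*Proof.* Cauchy's estimates give $R'=1+O(h)$ on $[0,1]$. The $O(h^2)$ term vanishes at $0$ and $1$, so it is $O(h^2x(1-x))$ on $[0,1]$. Hence $R$ has no fixed point in $(0,1)$. On $|x|\le2$ it has an inverse of the form $x-hv_\rho(x)+O(h^2)$.

Fix $x_*\in\{0,1\}$, and let $\tilde R$ be whichever of $R$ and $R^{-1}$ moves points of $(0,1)$ towards $x_*$. Then $\tilde R(x)=x+|h|u(x)+O(h^2)$, where $u=\pm v_\rho$ and $u'(x_*)<0$. With $\nu=\tilde R'(x_*)$ we have
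$$\tilde R(x)-x_*=\nu(x-x_*)\bigl(1+O(|h|\,|x-x_*|)\bigr).$$
Thus $|\tilde R(x)-x_*|\le(1-c'|h|)|x-x_*|$ on a fixed complex disc $|x-x_*|\le r_0$. Multiplying the error factors along an orbit and summing a geometric series shows that the Koenigs limit exists on this disc and satisfies
$$L(x):=\lim_{j\to\infty}\nu^{-j}\bigl(\tilde R^j(x)-x_*\bigr)=(x-x_*)\,e^{O(|x-x_*|)}.$$
Every orbit in $(0,1)$ enters the disc. So $L$ is also defined on $(0,1)$, where it is non-decreasing and satisfies $L\circ\tilde R=\nu L$.

Let $A=\log L$ for $x_*=0$, and $B=\log(-L)$ for $x_*=1$. Item 1 follows. So does item 2, since for small $r$ monotonicity shows that $|L(x)|\le r$ implies $|x-x_*|\le r_0$.

For item 3, choose a time $\tau$ at which the flow of $u$ has carried $1/2$ into $\{0<|x-x_*|<r_0\}$. It carries a fixed closed complex disc $D$ about $1/2$ into a compact subset of this set. By Euler's method, so does $\tilde R^N$ with $N=\lfloor\tau/|h|\rfloor$, uniformly in $h$. Since $N\log\nu=O(1)$, the function $L=\nu^{-N}L\circ\tilde R^N$ is holomorphic on $D$, with modulus between two positive constants. By the Borel–Carathéodory inequality, $A$ and $B$ extend to uniformly bounded holomorphic functions on a smaller fixed disc.

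Item 1 at $x=1/2$ now gives $A'(1/2)=1/v_\rho(1/2)+O(h)$. Hence $A$ has a holomorphic inverse on a disc of fixed radius $2r_1$ about $A(1/2)$. On that disc,
$$W(s)=\theta s+B(A^{-1}(s))$$
is uniformly bounded. By item 1 and the identity theorem, it has period $\log\lambda$. It therefore extends to a uniformly bounded periodic function on $|\operatorname{Im}s|\le r_1$.

Shifting the contour bounds the $j$th Fourier coefficient of $W$ by $O(e^{-2\pi r_1|j|/|\log\lambda|})$. This proves item 3 between $1/2$ and $R(1/2)$. Every full orbit in $(0,1)$ meets that interval, and $\theta A+B$ is constant on orbits. ∎

**Lemma 6.** *Let $\theta>0$ and $0<\ell\le1/2$, and let $\delta>0$ be small. There is a quintic step $P$, increasing on $[0,1]$ and fixing its endpoints, and there are $k$ and $\kappa$ such that*
$$1-P^k(\delta x)=\kappa x^{-\theta}(1+O(\delta))\qquad(\ell\le x\le1).$$
*Here $k=O\bigl(\log\frac1\delta\log\frac1{\delta\ell}\bigr)$ and $\frac12\delta\ell^\theta\le\kappa\le\delta\ell^\theta$.*

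*Proof.* Take $h=c/\log(1/\delta)$ for a sufficiently small constant $c$, and let
$$P(x)=x+hv_\rho(x),\qquad \rho=\frac{1-(1+h)^{-\theta}}{2h}=\frac\theta2+O(h).\tag{1}$$
Then $\lambda=1+h$ and $\mu=\lambda^{-\theta}$. Lemma 5 gives
$$B(P^k(\delta x))=k\log\mu+\omega-\theta A(\delta x)+O(\delta)=\log(\kappa x^{-\theta})+O(\delta),$$
where $\kappa=\mu^ke^\omega\delta^{-\theta}$. Choose the least $k$ with $\kappa\le\delta\ell^\theta$. The bounds on $k$ and $\kappa$ follow, and Lemma 5(2) gives the estimate. ∎

*Proof of Theorem 1.* Let $\delta$ be a small constant multiple of $\varepsilon$. With $h$ as above, put
$$Q(x)=x-hx(1-x^2).$$
Let $A,B,\omega$ and $\theta_Q=2+O(h)$ be the data of Lemma 5 for $Q$. Apply Lemma 6 with $\theta=p\theta_Q$, and write $x_1=P^k(\delta x)$ for $x\in[\ell,1]$.

Since $1-x_1=O(\delta)$, Lemma 5(2) gives $B(x_1)=\log\kappa-p\theta_Q\log x+O(\delta)$. Items 1 and 3 of that lemma then give
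$$A(Q^m(x_1))=p\log x+s_m+O(\delta),\qquad s_m=\frac{\omega-\log\kappa}{\theta_Q}+m\log(1-h).$$
The least $m$ with $s_m\le\log\delta$ is $O(h^{-1}\log(1/(\delta\ell)))$. For this $m$, item 2 gives
$$Q^m(x_1)=e^{s_m}x^p(1+O(\delta)).$$
This proves the first claim, with $c_0=\delta$ and $c_1=e^{-s_m}$.

Now take $\ell=\min(\varepsilon^{1/p},1/2)$. By monotonicity, both $f(x)$ and $x^p$ lie in $[0,2\varepsilon]$ for $x\le\ell$. This proves the second claim.

Finally, suppose a quintic schedule $f$ of length $T$ is within $\varepsilon$ of $x^p$ on $[0,1]$. Then $|f|\le2$ on $[-1,1]$, so Markov's inequality gives $|f'|\le2\cdot25^T$ there. Since $f(0)=0$ and $f((2\varepsilon)^{1/p})\ge\varepsilon$, we obtain $25^T\ge(2\varepsilon)^{1-1/p}/4$. ∎

## 3. General filters from quintic steps

We begin with convergence and then turn to rates. The first lemma uses the commutator argument of geometric control theory; compare Agrachev and Caponigro (2009).

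**Lemma 7.** *Let $g$ be continuous and non-decreasing on $[0,b]$, with $g(0)=0$, and put $g_s=(1-s)\,\mathrm{id}+sg$ for $0\le s\le1$. For every $\delta>0$, some quintic schedule is strictly increasing and within $\delta$ of $g$ on $[0,b]$, and has each partial composition within $\delta$ of some $g_s$.*

*Proof.* By approximation, we may take $g$ to be a smooth odd increasing diffeomorphism of $\mathbb R$. Then $g_s$ is the flow of the odd time-dependent field $(g-\mathrm{id})\circ g_s^{-1}$. By Weierstrass's theorem and Gronwall's inequality, we may replace this field by one that is piecewise constant in $s$ and an odd polynomial in $x$. It is therefore enough to follow the flow of one odd polynomial $u$.

Let $X_s$ and $Y_s$ be the time $s$ flows of $x^3$ and $x^5$. Put $W_2=Y_s$, and let $W_{j+1}$ be the commutator of $X_s$ and $W_j$. Since $[x^3\partial_x,x^{2j+1}\partial_x]=(2j-2)x^{2j+3}\partial_x$, induction gives
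$$W_j(x)=x+c_js^{j-1}x^{2j+1}+O(s^j),\qquad c_j\ne0,$$
locally uniformly in $x$. The inverse word has leading coefficient $-c_j$.

Compose a scaling, a map $X_s$, and suitable words $W_j^{\pm1}$, each with its own value of $s$. This gives a word of fixed length equal to $x+tu(x)+o(t)$, all of whose letters tend to the identity as $t\to0$. By Euler's method its iterates follow the flow of $u$, and so do the intermediate partial words. Lastly, replace each flow map by sufficiently many steps $x+hx^3$ or $x+hx^5$. For small $|h|$ these are increasing on the relevant compact interval. ∎

*Proof of Theorem 2(1).* Start with $f_0=\mathrm{id}$. Suppose $f_j$ is a strictly increasing schedule within $2^{-j}$ of $\varphi$. Extend it to $f_{j+1}$ by applying Lemma 7 with $g=\varphi\circ f_j^{-1}$ and $\delta=2^{-j-1}$. Each intermediate composition is within $\delta$ of some $(1-s)f_j+s\varphi$, and hence within $2^{1-j}$ of $\varphi$. ∎

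For the rate, we show that powers and affine maps have short schedules, and then expand an analytic map in these operations.

**Lemma 8.** *Let $n\ge1$. Let $E(x)=x^p$ with $1/2\le|p|\le2$, or $E(x)=\alpha(x+t)$ with $|\alpha|,|t|\le e^n$. Then a quintic schedule of length $O(n^2)$ is within $e^{-n}$ of $E$ on $[e^{-n},e^n]$. The constant is absolute.*

*Proof.* Rescale the interval to $[e^{-2n},1]$. All resulting factors $e^{O(n)}$ are absorbed by taking $\delta=e^{-Cn}$ with $C$ large. Positive powers come from Theorem 1. For $x^{-\theta}$, follow the schedule of Lemma 6 by the step $x(1-x^2)/(2\kappa)$.

For a translation, first compute $1/x$ with relative error $\delta$. Then rescale and apply Lemma 6 with $\theta=1$. The output is $1-\kappa x(1+O(\delta))$ for some $0<\kappa\le\delta$. Multiplying by the scalar $1-\kappa t$ gives
$$1-\kappa(x+t)+O\bigl(\kappa\delta(1+|t|)\bigr).$$
The step $x(1-x^2)/(2\kappa)$ turns this into $x+t+O(\delta(1+|t|)^3)$. A final scalar multiplication completes the schedule. ∎

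**Lemma 9.** *For each $0<r<1$ there are $\eta>0$ and $0<\vartheta<1$ with the following property. Let $g$ be holomorphic on the unit disc, with real coefficients, $g(0)=0$, $g'(0)=1$ and $|g(w)-w|\le\eta$. Then $g'>0$ on $[0,r]$, and there are real numbers $c_k$ such that the functions*
$$u_1=1/g,\qquad u_{k+1}=(u_k-c_k)^{(k+1)/k}$$
*satisfy $|w^ku_k(w)-1|\le\vartheta^k/4$ and $|c_k|w^k\le1/4$ for $0<w\le r$.*

*Proof.* The claim about $g'$ follows from Cauchy's estimates. Put $H_1=w/g(w)-1$. Given a power series $H_k$ divisible by $w^k$, let $c_k$ be its coefficient of $w^k$, and define
$$1+H_{k+1}=(1+H_k-c_kw^k)^{1+1/k}.$$
Then $H_{k+1}$ is divisible by $w^{k+1}$.

We use the submultiplicative norms $\|\sum a_jw^j\|_s=\sum|a_j|s^j$. Since $\sum_{j\ge1}\bigl|\binom{1+1/k}{j}\bigr|=1+2/k$, we have
$$\|H_{k+1}\|_s\le(1+2/k)\|H_k\|_s\quad\text{whenever }\|H_k\|_s\le1.$$
Multiplying the radius by $(1+2/k)^{-1/(k+1)}$ cancels this growth, because $w^{k+1}$ divides $H_{k+1}$. The product of these factors over $k$ is positive.

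Fix $r<r'<r_1<1$. Keep the radius equal to $r_1$ until an index $k_0$, and shrink it in this way afterwards. For large $k_0$, all radii exceed $r'$. Since $\|H_1\|_{r_1}=O(\eta)$, a small enough $\eta$ gives $\|H_k\|_{r'}\le1/4$ for all $k$. As $u_k=w^{-k}(1+H_k)$, the lemma holds with $\vartheta=r/r'$. ∎

*Proof of Theorem 2(2).* Call a $C^1$ function on an open subinterval of $(0,\infty)$ **cheap** if, on each compact subinterval, quintic schedules of length $O(n^3)$ approximate it within $e^{-n}$. Compositions of cheap functions are cheap. By Lemma 8, so are all non-constant powers and affine maps.

We first claim that $g^{-1}$ is cheap on $g((0,r))$ for every $g$ as in Lemma 9. From $g(w)$ we obtain
$$u_n(w)^{-1/n}=w(1+O(\vartheta^n))$$
by $O(n)$ operations of the kinds in Lemma 8, splitting the last power into $O(\log n)$ of them. For $w$ in a compact subinterval of $(0,r)$, all intermediate values lie between $e^{-O(n)}$ and $e^{O(n)}$, and $|c_k|\le e^{O(n)}$. Also $u_k/(u_k-c_k)\le5/2$, so every operation multiplies a small relative error by a bounded factor. It therefore suffices to perform each operation within $e^{-Cn}$, at a cost of $O(n^2)$ steps. Replacing $n$ by a constant multiple proves the claim.

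Let $I=[\ell,1]$. After composing with an affine map, we may assume that $\varphi$ is increasing and fixes both endpoints of $I$. Each $\varphi_s=(1-s)\,\mathrm{id}+s\varphi$ is then an analytic diffeomorphism of $I$. By compactness, their inverses extend to a common complex neighbourhood $\mathcal U$ of $I$, on which
$$\gamma_j:=\varphi_{(j-1)/N}\circ\varphi_{j/N}^{-1}=\mathrm{id}+O(1/N)\qquad(1\le j\le N).$$
Each $\gamma_j$ preserves $I$, and $\varphi=\gamma_N^{-1}\circ\dots\circ\gamma_1^{-1}$.

Choose $0<a<\ell$ and $b>1$ with $[a,b]\subset\mathcal U$, and put $\zeta=(x-a)/(b-x)$. For large $K$, the lens $|\arg\zeta|<\pi/(2K)$ lies in $\mathcal U$. Take $0<c<\min_I\zeta^K$ and $M>1$ close to $1$. Then
$$\Lambda(x)=M\Bigl(1-\frac{2c}{\zeta^K+c}\Bigr)$$
maps the lens conformally onto the disc of radius $M$, and maps $I$ into $(0,r)$ for some $r<1$. Near $I$ and $\Lambda(I)$ respectively, $\Lambda$ and $\Lambda^{-1}$ are compositions of affine maps and powers with positive arguments. Hence they are cheap.

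For large $N$, each $\Lambda\circ\gamma_j\circ\Lambda^{-1}$ is within $O(1/N)$ of the identity on the unit disc. Fix $N$ so large that each satisfies the hypotheses of Lemma 9 after an affine normalisation of its values. Their inverses are then cheap near $\Lambda(I)$, and so $\varphi$ is cheap near $I$. ∎

## 4. The Schwarzian derivative and cubic steps

We first find two properties that cubic schedules have away from their critical points. We then show that a good approximation to a monotone target has no critical points where they matter. Loewner's equation supplies the converse.

For a $C^1$ function $F$ with no critical point on an interval, and distinct $y,y'$ in that interval, let
$$\chi_F(y,y')=F'(y)F'(y')\Bigl(\frac{y-y'}{F(y)-F(y')}\Bigr)^2 .$$
Cook, Hammerlindl and Tucker (2023) call $F$ **nowhere coexpanding** if $\chi_F\le1$ on every such interval. They prove that this class is closed under composition (Proposition 4). They also prove that a $C^3$ function belongs to it exactly when its Schwarzian derivative $S_F=F'''/F'-\frac32(F''/F')^2$ is non-positive away from critical points (Theorem 2).

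We use the cross-ratio
$$\operatorname{cr}(y_1,y_2,y_3,y_4)=\frac{(y_3-y_2)(y_4-y_1)}{(y_2-y_1)(y_4-y_3)}.$$
If $y_1<y_2<y_3<y_4$ lie in an interval free of critical points, direct integration gives
$$\int_{y_1}^{y_2}\!\!\int_{y_3}^{y_4}\frac{\chi_F(y,y')}{(y-y')^2}\,dy'\,dy=\log\Bigl(1+\frac1{\operatorname{cr}(F(y_1),\dots,F(y_4))}\Bigr).\tag{2}$$
Both properties in the next lemma are classical in one-dimensional dynamics, where the second underlies the Epstein class (de Melo and van Strien, 1993).

**Lemma 10.** *Let $F$ be the squared form of a cubic schedule, with no critical point in an open interval $I$.*

1. *If $y_1<y_2<y_3<y_4$ lie in $I$, then $\operatorname{cr}(F(y_1),\dots,F(y_4))\ge\operatorname{cr}(y_1,\dots,y_4)$.*
2. *The inverse of $F|_I$ extends to an injective holomorphic map $\mathbb C_{F(I)}\to\mathbb C_I$.*

*Proof.* The squared form of $\alpha x+\beta x^3$ is $\pi(y)=y(\alpha+\beta y)^2$, and $F$ is a composition of non-constant polynomials of this kind. The roots $r_i$ of $\pi'=(\alpha+\beta y)(\alpha+3\beta y)$ are real, whatever the signs of $\alpha$ and $\beta$. Hence
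$$S_\pi=-\sum_i\frac1{(y-r_i)^2}-\frac12\Bigl(\sum_i\frac1{y-r_i}\Bigr)^2\le0 .$$
So $F$ is nowhere coexpanding, and (2) gives item 1.

For item 2 it suffices to treat one factor $\pi$. Its critical values are real, so it is a covering map over each open half-plane. The real inverse branch therefore continues to both half-planes. The continuation is injective, being a right inverse. It sends non-real points to non-real points because $\pi$ is real. ∎

**Lemma 11.** *Let $f$ be a cubic schedule with no zero in $[a,b]$, and with a critical point $x_0\in[a,b]$. Then $f(x)=f(a)$ for some $x\in[x_0,b]$, or $f(x)=f(b)$ for some $x\in[a,x_0]$.*

*Consequently, if $f$ is within $\varepsilon$ of a filter $\varphi$ on $[0,1]$, then $f>0$ and $f'\ne0$ wherever $3\varepsilon<\varphi<1-2\varepsilon$.*

*Proof.* Some step $q$ has $q'(g(x_0))=0$, where $g$ is the composition of the earlier steps. Every step fixes zero, so $q\circ g$ has no zero in $[a,b]$. In particular $g(x_0)\neq0$, so $q$ has three real roots, and $g([a,b])$ lies between two consecutive ones.

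Between these roots, $|q|$ is largest at its critical point. Thus $|q\circ g|$ attains its maximum on $[a,b]$ at $x_0$. By the intermediate value theorem, the larger of its two endpoint values is also attained on the opposite side of $x_0$. Since $q\circ g$ has constant sign, applying the remaining steps proves the first claim.

Now let $3\varepsilon<\varphi(x_0)<1-2\varepsilon$. Choose $a<x_0$ with $\varepsilon<\varphi(a)<\varphi(x_0)-2\varepsilon$, and take $b=1$. Then $f>0$ on $[a,1]$. We also have $f(x)>f(a)$ for $x\ge x_0$, and $f(x)<f(1)$ for $x\le x_0$. So $x_0$ is not critical. ∎

*Proof of Theorem 3.* Suppose cubic schedules $f_n$ converge uniformly to $x^p$ on $[\ell,1]$. The limit is positive and strictly monotone. By Lemma 11, any fixed compact subinterval of $(\ell,1)$ contains no zero or critical point of $f_n$ for large $n$. Lemma 10(1) then shows that $\Phi(y)=y^p$ does not decrease any cross-ratio in $(\ell^2,1)$.

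However, for $y/y'=e^{2s}$ with $s\ne0$,
$$\chi_\Phi(y,y')=\Bigl(\frac{p\sinh s}{\sinh ps}\Bigr)^2>1 .$$
By (2), $\Phi$ strictly decreases every cross-ratio. This is a contradiction.

Next suppose $|f(x)-\sqrt x|\le0.04$ on $[0,1]$. By Lemma 11, $f$ has no zero or critical point where $0.12<\sqrt x<0.92$. Apply Lemma 10(1) at the four points with $\sqrt x=0.13,\ 0.3,\ 0.7,\ 0.91$. The cross-ratio increases in its first and third arguments and decreases in the other two. Hence
$$45<\operatorname{cr}(0.13^4,0.3^4,0.7^4,0.91^4)\le\operatorname{cr}(0.17^2,0.26^2,0.74^2,0.87^2)<44,$$
which is impossible. ∎

We turn to the construction needed for Theorem 4. Call $\Phi:[0,b]\to[0,\infty)$ **attainable** if $\sqrt{\Phi(x^2)}$ is a uniform limit of cubic schedules on $[0,\sqrt b]$. Uniform limits of attainable maps are attainable. So are compositions: multiply the inner schedules by constants tending to $1$, so that their absolute values stay in the domain of the outer map, and use oddness.

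We also use the coordinate $z=1/y=x^{-2}$, in which the domains are rays $[z_0,\infty)$ with $z_0>0$.

**Lemma 12.** *On the ray $[z_0,\infty)$, the following maps are attainable: $z\mapsto\alpha z$ for $\alpha>0$, $z\mapsto z+t$ for $t>-z_0$, and $z\mapsto\sqrt{z^2+4t}$ for $t\ge0$.*

*Proof.* The first is a scalar multiplication. The second is a flow map of $\dot x=\pm x^3/2$, so Euler's method applies. The third is a flow map of $\dot x=-x^5$. Following $x-sx^3$ by $x+sx^3$ gives $x-3s^2x^5+O(s^3)$, so Euler's method applies with time step $3s^2$. ∎

This last pair of steps is the "spectral soft cap" of Newhouse et al. (2025). We combine Lemma 12 with two classical results. Write $\mathbb H$ for the upper half-plane.

*Carathéodory's kernel theorem* (Duren, 1983, Theorem 3.1). If pointed simply connected domains converge in the kernel sense to a hyperbolic domain, then their normalised Riemann maps converge uniformly on its compact subsets. The kernel of an increasing sequence is its union. The kernel of a decreasing sequence is the component of the interior of the intersection that contains the base point.

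*Loewner's theorem* (Lawler, 2005, Section 4.1). Let $\gamma$ be a simple arc that starts at $z_*\in\mathbb R$ and otherwise lies in $\mathbb H$. It can be parametrised by $[0,T]$ so that the conformal maps $g_t:\mathbb H\setminus\gamma[0,t]\to\mathbb H$, with $g_t(z)-z\to0$ at infinity, satisfy
$$\partial_tg_t=\frac2{g_t-\xi_t},\qquad g_0=\mathrm{id}.\tag{3}$$
Here $\xi$ is real and continuous, and $\xi_0=z_*$. By reflection, (3) also holds at real points $z>z_*$, where $g_t(z)>\xi_t$.

**Lemma 13.** *Let $J\supset[0,m]$ be an open interval, where $m>0$. Let $\Psi$ be injective and holomorphic on $\mathbb C_J$, and real and increasing on $J$, with $\Psi(0)=0$. Then $\Psi^{-1}$ is attainable on $[0,\Psi(m)]$.*

*Proof.* We may take $J$ to be bounded. By injectivity and symmetry, $\Psi$ preserves each half-plane. So $G(z)=1/\Psi(1/z)$ is conformal on $\hat{\mathbb C}\setminus Z$, fixes $\infty$ and preserves each half-plane. Here $Z$ is a real segment whose right endpoint lies in $(0,1/m)$. We must attain $G^{-1}$ on $[z_0,\infty)$, where $z_0=G(1/m)$.

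Normalise Riemann maps to have range $\hat{\mathbb C}\setminus Z$, to fix $\infty$, and to have positive leading coefficient there. Thus $G^{-1}$ is the Riemann map of the range of $G$.

Let $E$ be a thin ellipse with foci at the ends of $Z$, and let $\Omega_E$ be the image of its exterior under $G$. As $E$ shrinks, $\Omega_E$ increases to the range of $G$. The image of the upper half of $E$ is a simple arc in $\mathbb H$ with real endpoints, which we start at its right endpoint $z_*<z_0$.

Let $\gamma$ be a proper initial subarc, and put $\Omega_\gamma=\hat{\mathbb C}\setminus(\gamma\cup\bar\gamma)$, where the bar denotes complex conjugation. As $\gamma$ grows, these domains decrease, with kernel $\Omega_E$. Two applications of the kernel theorem show that $G^{-1}$ is a limit of Riemann maps of domains $\Omega_\gamma$, uniformly on $[z_0,\infty]$ in the spherical metric.

By reflection, each of these maps has the form $\alpha g_T+\beta$, with $\alpha>0$ and $\beta$ real. It sends the ray to the right of $Z$. The convergence is therefore uniform in the coordinate $y$, and it remains to attain $\alpha g_T+\beta$.

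The quantity $g_t(z)-\xi_t$ has a positive lower bound for $z\ge z_0$ and $0\le t\le T$. Replace $\xi$ in (3) by a uniformly close step function $\tilde\xi$. By Gronwall's inequality, the new solution $\tilde g_t$ is uniformly close to $g_t$ on the ray, and $\tilde g_t-\tilde\xi_t$ stays positive. This difference changes by translations at the jumps of $\tilde\xi$, and by the maps $\sqrt{z^2+4t}$ between them. Hence $\alpha\tilde g_T+\beta$ is a composition of maps from Lemma 12. ∎

*Proof of Theorem 4.* Suppose cubic schedules converge uniformly to the filter, and let $F_n$ be their squared forms. Fix a small $\eta>0$. For large $n$, Lemma 11 shows that $F_n$ has no critical point on the interval $\{\eta<\Phi<1-\eta\}$. By Lemma 10(2), its inverse extends to an injective holomorphic map
$$\Psi_n:\mathbb C_{(2\eta,1-2\eta)}\to\mathbb C_{(0,1)}.$$
Since $\Psi_n(1/2)\in(0,1)$, Montel's theorem and a diagonal argument give a holomorphic limit $\Psi$ on $\mathbb C_{(0,1)}$. Uniform convergence gives $\Phi(\Psi(w))=w$ on $(0,1)$. Thus $\Psi$ maps $(0,1)$ into itself and is non-constant. It is injective by Hurwitz's theorem.

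For the converse, we first attain two clipping maps. For $b,s>0$, consider
$$w-s\log(1-w/b)\quad\text{on }\mathbb C_{(-\infty,b)},\qquad w+s\log(1+e^{b/s}w)\quad\text{on }\mathbb C_{(-e^{-b/s},\infty)}.$$
Both functions fix zero, increase on their real interval and preserve each half-plane. On $\mathbb H$, the imaginary part of each derivative has a strict constant sign. Difference quotients are averages of the derivative, so they do not vanish there. Both functions are therefore injective, and Lemma 13 applies. As $s\to0$, their inverses converge uniformly on compact subsets of $[0,\infty)$ to $\min(y,b)$ and $(y-b)_+$. So these two maps are attainable.

Now let $\Psi$ be as in the theorem. It increases on $(0,1)$ because $\Phi$ is non-decreasing. For small $\eta>0$, put $a=\Psi(\eta)$, $b=\Psi(1-\eta)$ and $\Psi_\eta(w)=\Psi(w+\eta)-a$. By Lemma 13, $\Psi_\eta^{-1}$ is attainable on $[0,b-a]$. Hence the map
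$$\Psi_\eta^{-1}\bigl(\min((y-a)_+,\,b-a)\bigr)=\min\bigl((\Phi(y)-\eta)_+,\,1-2\eta\bigr)$$
is attainable on $[0,1]$. It is within $2\eta$ of $\Phi$, and $\eta$ is arbitrary. ∎

## 5. Examples

**Example 1.** The two polynomials of Theorem 1 are explicit. For $h$ of order $1/\log(1/\varepsilon)$, take $Q(x)=(1-h)x+hx^3$, and take $P$ from (1) with
$$\theta=-p\,\frac{\log(1+2h)}{\log(1-h)}.$$
For the square root this gives $P(x)=x+hx(1-x^2)(1-x^2/2)+O(h^2)$. The degree does not depend on $p$, and $p$ need not be rational.

**Example 2.** Let $0<\tau<1$. Each filter below is a limit of cubic schedules, because the listed function $\Psi$ is injective on $\mathbb C_{(0,1)}$.

| Filter | $\varphi(x)$ | $\Psi(w)$ |
|---|---|---|
| Hard clip | $\min(x/\tau,1)$ | $\tau^2w$ |
| Soft clip | $x\sqrt{(1+\tau^2)/(x^2+\tau^2)}$ | $\tau^2w/(1+\tau^2-w)$ |
| Soft threshold | $(x-\tau)_+/(1-\tau)$ | $(\tau+(1-\tau)\sqrt w)^2$ |
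| Power, $p\ge1$ | $x^p$ | $w^{1/p}$ |

**Example 3.** The average of the identity and a hard clip is strictly increasing and has a corner. The inverse of its squared form is not analytic, so by Theorem 4 it is not a limit of cubic schedules. By Theorem 2(1), a quintic iteration converges to it.

## 6. Conclusions

Five is the least degree at which Newton–Schulz schedules approximate every filter. It is also the least degree at which they approximate any one power $x^p$ with $0<p<1$. For cubic schedules, no choice of coefficients and no increase in length removes the error.

These results concern what the iteration can express in exact arithmetic. Methods that keep a second matrix can be faster. Dong and Sawin (2026) give bivariate polynomial recurrences for rational exponents, and rapidly convergent rational iterations appear in Gawlik and Nakatsukasa (2021) and Shumaylov et al. (2026). The schedule of Theorem 1 temporarily gathers the spectrum very close to $1$, and we make no claim about its behaviour in low precision.

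We have not determined the optimal length for $x^p$ on $[0,1]$. Theorem 1 places it between constant multiples of $\log(1/\varepsilon)$ and $\log^2(1/\varepsilon)$.

## References

A. Agrachev and M. Caponigro. Controllability on the group of diffeomorphisms. *Ann. Inst. H. Poincaré Anal. Non Linéaire*, 26, 2009.

N. Amsel, D. Persson, C. Musco and R. M. Gower. The Polar Express: optimal matrix sign methods and their application to the Muon algorithm. arXiv:2505.16932, 2025.

J. D. Biggins and N. H. Bingham. Near-constancy phenomena in branching processes. *Math. Proc. Cambridge Philos. Soc.*, 110, 1991.

A. Cook, A. Hammerlindl and W. Tucker. Nowhere coexpanding functions. arXiv:2303.12814, 2023.

W. de Melo and S. van Strien. *One-Dimensional Dynamics*. Springer, 1993.

Y. Dong and W. Sawin. Muon$^p$: Muon with fractional spectral powers. arXiv:2606.13867, 2026.

P. L. Duren. *Univalent Functions*. Springer, 1983.

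E. Fontich and C. Simó. The splitting of separatrices for analytic diffeomorphisms. *Ergodic Theory Dynam. Systems*, 10, 1990.

E. S. Gawlik and Y. Nakatsukasa. Approximating the $p$th root by composite rational functions. *J. Approx. Theory*, 266, 2021.

K. Jordan et al. Muon: an optimizer for hidden layers in neural networks. Blog post, 2024.

G. F. Lawler. *Conformally Invariant Processes in the Plane*. American Mathematical Society, 2005.

L. Newhouse, R. P. Hess, F. Cesista, A. Zahorodnii, J. Bernstein and P. Isola. Training transformers with enforced Lipschitz bounds. arXiv:2507.13338, 2025.

Z. Shumaylov et al. Muon is not that special: random or inverted spectra work just as well. arXiv:2605.11181, 2026.
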